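# Confidence Bands in Wicksell's Problem for Dependent Packings of Spheres

Claude

*Autonomous unpublished manuscript*

**Abstract:** Existing confidence bands for the density of squared radii in Wicksell's problem treat the observed profiles as independent, although solid spheres cannot be placed independently. We study stationary packings of non-overlapping spheres of bounded size, cut by isotropically oriented planes, with no mixing condition. For a bounded density, non-overlap forces the unfolding error of the standard kernel estimator to have the same leading mean square as for independent data. Bands behave differently. Consider the packings whose density has $\beta$ bounded derivatives, whose intensity exceeds a small constant, and whose true spheres obey two second-moment bounds. On an interior interval, the narrowest honest band computable from the radii of about $n$ profiles in one section has width of exact order $n^{-\beta/(2\beta+3)}$. Under independence, the known order is $n^{-\beta/(2\beta+2)}$, up to logarithms. The loss remains polynomial for every fixed number of independent sections. With slightly more than $\log n$ sections, a robust band is honest over the class and, if the profile density is bounded away from zero, has the width known from the independent case, leading constant included.

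*Key words and phrases:* Abel integral equation, hard spheres, honest confidence band, marked point process, minimax rate, stereology.

## 1. Introduction

Suppose that an opaque material contains many solid spheres, and that only the circles in which they meet a cutting plane can be measured. Recovering the sizes of the spheres from these profiles is the corpuscle problem of Wicksell (1925). Chiu et al. (2013) describe its history and applications. We work with squared radii. Their densities, $f$ for the spheres and $g$ for the profiles, are linked by the Abel equation

$$g(y)=\frac1{2m}\int_y^\infty (x-y)^{-1/2}f(x)\,dx,\tag{1.1}$$

where $m$ is the mean radius of a sphere. Solving for $f$ amounts to taking half a derivative, so smoothing is needed.

Equation (1.1) does not depend on how the spheres are arranged. Mecke and Stoyan (1980) derived it for stationary marked point processes, and Jensen (1984) gave a design-based proof. Statements about accuracy rest on stronger assumptions. The kernel estimator of Taylor (1983) was analysed by Hall and Smith (1988) for independent draws from $g$. The same model underlies the work on the distribution function by Groeneboom and Jongbloed (1995), Golubev and Levit (1998), and Gili, Jongbloed and van der Vaart (2023).

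Confidence bands for $f$ were constructed, again under independence, by Wojdyła and Szkutnik (2018), who adapted the method of Bickel and Rosenblatt (1973). Wojdyła (2021) gave a bootstrap version. For $n$ profiles and a density with $\beta$ bounded derivatives, the attainable width is of order $n^{-\beta/(2\beta+2)}$, up to logarithms.

In a real material the spheres cannot overlap. This ties the radii to the positions and to each other, and the arrangement may be ordered over long distances. The closest work on dependent data that we know of is by Heinrich (2007). He obtained limit laws for an estimator of the distribution function when the radii are independent and the centres are Brillinger-mixing. We know of no confidence bands, and no lower bounds, for general packings.

This paper asks what can be guaranteed without independence or mixing. The answer has three parts.

First, at any single point, the error caused by unfolding has the classical leading mean square for *every* stationary packing with bounded radii and bounded $f$, if the plane has isotropic orientation (Theorem 1).

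Second, this does not extend to bands. Even if the true sizes of the cut spheres obey variance bounds of Poisson order, the optimal width from one section is of order $n^{-\beta/(2\beta+3)}$ (Theorem 2). Bands of the classical width can have coverage tending to zero, and no fixed number of sections restores the classical exponent.

Third, spreading the observations over slightly more than $\log n$ independent sections restores the classical width (Theorem 3).

The lower bounds are worst-case statements over the class defined in Section 2.2. They concern procedures that use the radii of the profiles, as all the methods above do, and not their positions.

Sections 2.1 and 2.2 introduce the model, the estimator and the assumptions. The results are stated in Section 2.3. Section 3 constructs the packings behind the lower bounds, and the Appendix contains the proofs.

## 2. Confidence Bands

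### 2.1. Model and central estimator

A *packing* is a stationary and isotropic marked point process $\{(c_i,X_i)\}$ in $\mathbb R^3\times(0,1]$ such that the open balls with centres $c_i$ and radii $X_i^{1/2}$ are disjoint. It has intensity $\lambda\in(0,\infty)$ and mark density $f$. Isotropy is under the experimenter's control, since it is obtained by orienting the cut uniformly at random.

Write $c_i=(w_i,z_i)\in\mathbb R^2\times\mathbb R$. The observation window $W$ is a disc in the plane $z=0$, with radius $L\ge1$ and area $A=\pi L^2$. Let $\sum'$ denote summation over the spheres with $w_i\in W$ and $z_i^2<X_i$. A *section* is the unordered list of their squared profile radii $Y_i=X_i-z_i^2$. Its length $N$ has mean $n=2m\lambda A$. By $k$ sections we mean $k$ independent copies of this list.

Put $q=\lambda f$, extended by zero, and

$$G(y)=\int q(y+z^2)\,dz=2m\lambda g(y),\qquad y>0.$$

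The $Y_i$ have intensity $AG$. For a kernel $K_0$, let $K(v)=\int_0^\infty u^{-1/2}K_0'(v+u)\,du$, and define

$$\hat q(x)=\frac{-1}{\pi Ah^{3/2}}{\sum}'K\Big(\frac{x-Y_i}{h}\Big),\qquad 
\hat\lambda=\frac1{\pi A}{\sum}'\min(Y_i^{-1/2},L),\qquad \hat f=\frac{\hat q}{\hat\lambda}.$$

Also put $\hat m=N/(2A\hat\lambda)$. Apart from the truncation in $\hat\lambda$, $\hat f$ is the estimator used by Wojdyła and Szkutnik (2018). If the true sizes of the cut spheres were visible, one could replace $\hat q$ by

$$\tilde q(x)=\frac1{Ah}{\sum}'\frac1{2X_i^{1/2}}K_0\Big(\frac{x-X_i}h\Big).$$

We call $\hat q-\tilde q$ the *unfolding error*.

### 2.2. Assumptions

Fix $0<a<b<1$, an integer $\beta\ge1$, and constants $M,\lambda_0>0$. The sup-norm on $[a,b]$ is denoted by $\|\cdot\|$, and the $L_2$-norm by $\|\cdot\|_2$.

*Assumption on the kernel:*

**(1)** $K_0$ is supported in $[-1,1]$ and has a Lipschitz derivative on $\mathbb R$. Moreover, $\int K_0=1$ and $\int v^jK_0(v)\,dv=0$ for $1\le j<\beta$.

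*Assumptions on the problem:*

**(2a)** $\lambda\ge\lambda_0$, and the number of centres in a unit cube has second moment at most $M$.

**(2b)** $f\in C^\beta(0,1)$, $f\le M$ and $|f^{(\beta)}|\le M$.

**(2c)** $\operatorname{Var}\sum'F(X_i)\le MA\int_0^1F^2$ for every bounded measurable $F$.

Let $\mathcal P_L$ be the class of packings satisfying (2a)–(2c). On this class $n\asymp A$.

Assumption (2c) involves only the *true* sizes, and says that the cut spheres are representative of the material. Some such condition is needed, since the window might otherwise fall into a large region with its own size distribution. For bounded $f$ and a suitable $M$, it holds if the marked pair correlation function at distance $D$ is within $u(D)$ of one, where $\int_0^\infty Du(D)\,dD<\infty$. It also holds for a perfect lattice of centres with independent, identically distributed radii. Both facts are checked in Section A.1.

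### 2.3. Main results

The first result needs neither (2a) nor (2c).

**Theorem 1.** *Assume* (1). *For every packing with $f\le M$, and all $L\ge1$, $h\le a/2$ and $x\in[a,b]$, one has $E\hat q(x)=E\tilde q(x)=\lambda\int K_0(v)f(x-hv)\,dv$ and*

$$\Big|E\{\hat q(x)-\tilde q(x)\}^2-\frac{\|K\|_2^2\,G(x)}{\pi^2Ah^2}\Big|\le\frac{C\lambda M}{Ah^{3/2}},$$

*where $C$ depends only on $a$ and $K_0$.*

The main term is the asymptotic variance for independent profiles. The reason is geometric. Given that an isotropic uniform plane meets two disjoint balls, its signed distances from their centres are exactly independent and uniform. Theorem 1 yields an explicit band.

**Corollary 1.** *Assume* (1), *let $h\log A\to0$, and put $C_0=\int|v^\beta K_0(v)|\,dv/\beta!$ and*

$$\hat b=\frac{2\hat m}{\pi}\Big(\frac{\|K\|_2\|K'\|_2}{\alpha Nh^3}\Big)^{1/2}+C_0Mh^\beta .$$

*Then, for $\alpha\in(0,1)$,*

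$$\liminf_{L\to\infty}\ \inf_{P\in\mathcal P_L}P(\|\hat f-f\|\le\hat b)\ge1-\alpha .$$

For $h=A^{-1/(2\beta+3)}$, the half-width is $O_p(A^{-\beta/(2\beta+3)})$. If $Ah^{2\beta+3}\to0$, the second term of $\hat b$ is negligible, and the band needs no unknown constants.

Compared with the independent case, a factor $\{\log(1/h)\}^{1/2}$ has been replaced by $h^{-1/2}$. The main theorem shows that the resulting rate cannot be improved. Let $r_k^*(L)$ be the infimum of all $r$ for which some estimator $\bar f$, based on $k$ sections, satisfies

$$\inf_{P\in\mathcal P_L}P(\|\bar f-f\|\le r)\ge1-\alpha .$$

**Theorem 2.** *Let $\lambda_0\le10^{-8}$ and let $M$ exceed a sufficiently large absolute constant. Fix $k\ge1$ and $\alpha\in(0,1/2)$. There are $c,C>0$ such that, for all large $L$,*

$$cA^{-\beta/\{2\beta+2+1/(4k-3)\}}\le r_k^*(L)\le CA^{-\beta/\{2\beta+2+1/\lceil k/2\rceil\}}.\tag{2.1}$$

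*In particular, for a single section,*

$$r_1^*(L)\asymp A^{-\beta/(2\beta+3)}\asymp n^{-\beta/(2\beta+3)}.$$

*Moreover, let $\varepsilon>0$. For a suitable $c>0$ and all large $L$, there is $P_0\in\mathcal P_L$, with density $f_0(x)=3(1-x)^2$, that has the following property. Any band based on $k$ sections, of possibly random and varying width, whose coverage is at least $1-\alpha$ throughout $\mathcal P_L$, has maximal width at least the left side of* (2.1) *with $P_0$-probability at least $1-2\alpha-\varepsilon$.*

The bound on $\lambda_0$ has not been optimized. What matters is that it does not depend on $L$. For $k\ge2$, the two sides of (2.1) do not match, but both add a term of order $1/k$ to the classical denominator $2\beta+2$.

The density $f_0$ is the first test density of Wojdyła and Szkutnik (2018). Dependence alone can destroy the coverage of a band of their width.

**Corollary 2.** *Assume* (1), *let $M,\lambda_0$ be as in Theorem 2, and let $h=A^{-\gamma}$ with $1/(2\beta+2)<\gamma<3/(4\beta+6)$. For every $C>0$, as $L\to\infty$,*

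$$\inf_{P\in\mathcal P_L:\,f=f_0}P\Big(\|\hat f-f_0\|\le C\Big\{\frac{\log(1/h)}{Ah^2}\Big\}^{1/2}\Big)\to0 .$$

The remedy lies in the design. For given $v$ and $\epsilon$ with $k>2\log(1/\epsilon)$, Catoni (2012, Proposition 2.4) constructed an estimator of the mean of $k$ independent, identically distributed variables with variance at most $v$. Its error exceeds

$$\Big\{\frac{2v\log(1/\epsilon)}{k-2\log(1/\epsilon)}\Big\}^{1/2}\tag{2.2}$$

with probability at most $2\epsilon$.

Take sections numbered $0,\dots,k$. From section $0$, compute $\hat\lambda$ and the histogram estimator of $G$ on $[a,b]$, with equal bins of length of order $A^{-1/5}$. Let $\hat G$ be this histogram plus $1/\log A$, and put

$$v(x)=\frac{\|K\|_2^2\,\hat G(x)}{\pi^2Ah^2}.$$

The other sections give $\hat q_1,\dots,\hat q_k$. Let $[x]$ be the largest point of $a+(h/k)\mathbb Z$ not exceeding $x$. Let $\bar q([x])$ be Catoni's estimator applied to the values $\hat q_j([x])$, with $v=v([x])$ and $\epsilon=h/k^2$. Define

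$$\check f(x)=\frac{\bar q([x])+\operatorname{med}_j\{\hat q_j(x)-\hat q_j([x])\}}{\hat\lambda},\qquad 
\check b(x)=\frac1{\hat\lambda}\Big\{\frac{2v(x)\log(1/h)}k\Big\}^{1/2}.$$

**Theorem 3.** *Assume* (1). *Let $h=A^{-\gamma}$ with $1/(2\beta+2)<\gamma<1/2$, and let $k/\log A\to\infty$ and $\log k/\log A\to0$. For every $\varepsilon>0$,*

$$\inf_{P\in\mathcal P_L}P\big(|\check f(x)-f(x)|\le(1+\varepsilon)\check b(x)\text{ for all }x\in[a,b]\big)\to1 .$$

*If $g$ is bounded away from zero on $[a,b]$, then, uniformly in $x$,*

$$\check b(x)=\{1+o_p(1)\}\,\frac{2m\,g(x)^{1/2}\|K\|_2}{\pi\{(k+1)n\}^{1/2}h}\,\{2\log(1/h)\}^{1/2}.$$

This is the leading term of the half-width in Corollary 1 of Wojdyła and Szkutnik (2018), for the same expected total number $(k+1)n$ of profiles.

## 3. A Least Favourable Packing

The construction is a polycrystal with grains larger than the window. Informally, it works as follows. The sites of a grain form a projectively distorted quasi-lattice, divided into classes. Each class carries spheres of nearly one size, whose frequency is modulated by a wave. Occasionally such a wave is aligned with the cutting plane. Because of the distortion, the alignment holds at only one depth, and so produces one narrow spike in the profile distribution. This spike imitates a real feature of $f$.

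We use the classical fact that, for independent uniform $\xi\in\mathbb T^3$ and $\theta\in\mathbb T=\mathbb R/\mathbb Z$, the variables $\xi\cdot i+\theta$, $i\in\mathbb Z^3$, are uniform and pairwise independent (cf. Joffe (1971)).

*Grains.* Let $\ell=C_1L$ with $C_1\ge10$. Let $Q=[-\ell/2,\ell/2]^3$, and let $Q^\circ$ be the set of its points at distance at least one from its boundary. With $e_1$ the first coordinate vector, put

$$\nu(c)=1+\frac{c\cdot e_1}{\ell},\qquad\Phi(c)=\frac c{\nu(c)}.$$

On $Q$, $1/2\le\nu\le3/2$, $\det D\Phi=\nu^{-4}$, and $\Phi$ is $6$-Lipschitz. The inverse of $D\Phi$ is uniformly bounded. A direct calculation gives

$$\Phi(c)-\Phi(c^\circ)=\frac{\nu(c^\circ)}{\nu(c)}\,D\Phi(c^\circ)(c-c^\circ).\tag{3.1}$$

*Sites.* Let $\delta=L^{-10}$ and $p=10^{-5}\delta^3$. The sites are the points $c_i=\Phi^{-1}(\delta i)$, $i\in\mathbb Z^3$, that lie in $Q^\circ$. Put $H_i=10^5\nu(c_i)^4$ and $U_i=\xi\cdot i+\theta\bmod1$. A site is *active* if $U_i<p$. Given an integer $T$, it then has *class* $t(i)=\lceil TU_i/p\rceil$.

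We condition $\xi$ on the event

$$\operatorname{dist}(\xi\cdot i,\mathbb Z)\ge p\quad\text{for all }i\in\mathbb Z^3\text{ with }0<|i|\le12/\delta.\tag{3.2}$$

By a union bound, as in the Minkowski–Hlawka argument, this event has probability at least $1-2p(25/\delta)^3>1/2$. Under (3.2), distinct active sites are more than two apart.

*Sizes.* Let $\psi$ be a smooth probability density supported in $[-1,1]$. For small $h$ with $Th\ge1$, and $t=1,\dots,T$, put

$$x_t=b+\frac{(1-b)t}{2T},\qquad\psi_t(x)=\frac1h\psi\Big(\frac{x-x_t}h\Big),\qquad\bar\psi=\frac1T\sum_t\psi_t .$$

These functions vanish above $y_1=(3+b)/4$, and $\bar\psi$ is uniformly bounded. Let $q_0=10^{-7}f_0$, and fix $\lambda_1>0$, independent of $h$ and $T$, such that $\lambda_1\bar\psi\le q_0/4$.

Give the classes independent uniform parameters $(\xi_t,\theta_t,O_t,V_t)\in\mathbb T^3\times\mathbb T\times Q\times[0,1]$. For an active site of class $t$, put

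$$\Xi_i=V_t\,\chi_t(c_i)\cos2\pi(\xi_t\cdot i+\theta_t),\qquad\chi_t(c)=\big(1-4|c-O_t|^2/L^2\big)_+^4 .$$

Let $q_*$ be any function with $q_0/2\le q_*\le2q_0$. Given all the variables above, the active sites independently receive a sphere with squared radius in $dx$ with probability $\pi_i(x)\,dx$, and otherwise stay empty. Here

$$\pi_i=H_i\big\{q_*-\lambda_1\bar\psi+\lambda_1(1+\Xi_i)\psi_{t(i)}\big\}.\tag{3.3}$$

Note that $\pi_i\ge H_iq_0/4$ and $\int\pi_i\le1/4$.

Finally, tile space with independent copies of $Q$, shift the tiling uniformly, and rotate it uniformly. We call the shift and the rotation the *geometry*. The result is a packing, denoted by $P[q_*]$.

The lower bounds follow from the next statement, in which $d_{TV}$ denotes the total variation distance between laws of the data.

**Proposition 1.** *Let $M,\lambda_0$ be as in Theorem 2, and fix $k\ge1$ and $\varepsilon>0$. There is $c>0$ such that, for all large $L$, the construction provides packings $P_0,P_1,\dots,P_J\in\mathcal P_L$, with densities $f_0,f_1,\dots,f_J$, for which*

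$$\min_{j\ge1}\|f_j-f_0\|\ge cA^{-\beta/\{2\beta+2+1/(4k-3)\}},\qquad d_{TV}\Big(P_0^{\otimes k},\ \frac1J\sum_{j=1}^JP_j^{\otimes k}\Big)\le\varepsilon .$$

## Appendix: Proofs

### A.1. Proof of Theorem 1

For a bounded measurable $F$ vanishing on $(-\infty,0]$, and $x\in(0,1]$, put

$$F^*(x)=\frac1{2\sqrt x}\int F(x-z^2)\,dz,\qquad\bar F(x)=\int|F(x-z^2)|\,dz .$$

**Lemma 1.** *The sum $\sum'\{F(Y_i)-F^*(X_i)\}$ has mean zero and second moment*

$$A\int F^2G-2A\int\sqrt x\,F^*(x)^2q(x)\,dx+\varrho,$$

*where*

(i) *$|\varrho|\le C_aA\int\bar F^2q$, if $F$ vanishes on $(-\infty,a/2]$;*

(ii) *$|\varrho|\le CMA\sup\bar F^2$, under* (2a).

*Proof.* Put $F_0(z,x)=\{F(x-z^2)-F^*(x)\}1\{z^2<x\}$. Then $\int F_0\,dz=0$ and $\int|F_0|\,dz\le2\bar F$. Campbell's formula gives the mean and the diagonal terms, so $\varrho$ is the contribution of pairs of distinct spheres.

Let $\mathcal K(B)$ be the expected number of ordered pairs $i\ne j$ with $c_i\in[0,1]^3$ and $(|c_i-c_j|,X_i,X_j)\in B$. By stationarity, $\mathcal K$ is symmetric in the two marks. Let $A(\rho)$ be the area of the intersection of $W$ with its translate by a distance $\rho$.

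A uniformly oriented vector of length $D$ has a third coordinate that is uniform on $[-D,D]$, by Archimedes' theorem. As in second-order stereology (cf. Hanisch and Stoyan (1981)), stationarity and isotropy therefore give

$$\varrho=\int\frac1{2D}\iint_{|z-z'|\le D}F_0(z,x)F_0(z',x')\,A\big(\sqrt{D^2-(z-z')^2}\big)\,dz\,dz'\ \mathcal K(dD,dx,dx').\tag{A.1}$$

Non-overlap means that $D\ge\sqrt x+\sqrt{x'}$. Thus $|z-z'|\le D$ holds on the whole support of $F_0(z,x)F_0(z',x')$. Since $\int F_0\,dz=0$, we may subtract $A(D)$ from the last factor.

The function $A(\cdot)$ is $2L$-Lipschitz, and $|z-z'|\le2$. The difference is therefore at most $2L\min(D,4/D)$, and it vanishes for $D>2L+2$. Hence

$$|\varrho|\le4L\int_{D\le2L+2}\bar F(x)\bar F(x')\min(1,4D^{-2})\,d\mathcal K .$$

In case (i), only spheres with $X_j\ge a/2$ contribute. At most $C_aR^3$ of them have centres within distance $R\ge1$ of a given point. The sum of $\min(1,4D^{-2})$ over those with $D\le 2L+2$ is thus $O(L)$. Now use $2\bar F(x)\bar F(x')\le\bar F(x)^2+\bar F(x')^2$ and symmetry.

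In case (ii), the Cauchy–Schwarz inequality gives $\mathcal K(D\le R)\le CMR^3$ for $R\ge1$, and the same summation applies. These counting bounds also justify the use of Fubini's theorem. ∎

The function $K$ vanishes on $[1,\infty)$. It satisfies $|K(v)|\le C(1+|v|)^{-3/2}$, by an integration by parts for $v<-2$. Consequently,

$$\int|K(v+u^2)|\,du\le C(1+|v|)^{-1/2}.$$

The identity $\int_0^w\{u(w-u)\}^{-1/2}du=\pi$ gives

$$\int K(v+u^2)\,du=\pi\int_0^\infty K_0'(v+w)\,dw=-\pi K_0(v).\tag{A.2}$$

Apply Lemma 1(i) to $F(y)=-K((x-y)/h)/(\pi h^{3/2})$. By (A.2), the sum in the lemma is $A\{\hat q(x)-\tilde q(x)\}$, and the formula for the means follows.

Since $\bar F(x')^2\le Ch^{-1}(h+|x'-x|)^{-1}$, we have $|\varrho|\le C\lambda MAh^{-1}\log(1/h)$. The term with $F^*$ is at most $C\lambda MA/h$. Finally, $|G(y)-G(y')|\le4\lambda M|y-y'|^{1/2}$, so

$$\int F^2G=\frac1{\pi^2h^2}\int K(v)^2G(x-hv)\,dv=\frac{\|K\|_2^2G(x)+O(\lambda Mh^{1/2})}{\pi^2h^2}.$$

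This proves Theorem 1. The variance calculation used only that $K_0$ is Lipschitz with support in $[-1,1]$, so it also applies to the pair $(K_0',K')$. ∎

*The examples of Section 2.2.* Under the condition on the pair correlation, use (A.1) with $F(x)1\{z^2<x\}$ in place of $F_0$, and subtract its Poisson counterpart. The variance in (2c) is then at most

$$2A\int F^2q+8\pi A\Big(\int|F|q\Big)^2\int_0^\infty Du(D)\,dD .$$

For a lattice, condition on the centres. It suffices to bound the variance of their number in $W\times[-r,r]$, uniformly in $r\le1$. The squared Fourier transform of this cylinder has average $O(AR^{-4})$ over a frequency sphere of radius $R\ge c$. To see this, use Plancherel's identity for $W$ where the vertical frequency exceeds $R/2$ in modulus, and the bound $|\hat 1_W|^2\le CLR^{-3}$ elsewhere. Parseval's identity and summation over the dual lattice give the variance bound $O(A)$.

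### A.2. Proofs of the upper bounds

All estimates here are uniform over $\mathcal P_L$. Put $e=\hat q-E\hat q$. By (2c), $\tilde q(x)$ and $h\tilde q'(x)$ have variance $O(1/(Ah))$. Theorem 1 and its version for $K_0'$ give

$$Ee(x)^2=\frac{\|K\|_2^2G(x)+O(h^{1/2})}{\pi^2Ah^2},\qquad Ee'(x)^2=\frac{\|K'\|_2^2G(x)+O(h^{1/2})}{\pi^2Ah^4}.\tag{A.3}$$

For $F(y)=\pi^{-1}\min(y^{-1/2},L)1\{y>0\}$, one has $\bar F\le1$ and $F^*(x)\le\min(x^{-1/2},L)$. Also $\lambda=\pi^{-1}\int y^{-1/2}G(y)\,dy$, so $\hat\lambda$ has bias $O(1/L)$. Lemma 1(ii) and (2c) yield $E(\hat\lambda-\lambda)^2=O(A^{-1}\log A)$.

For any estimator $\bar q$, Taylor's formula and the moment conditions on $K_0$ now give

$$\Big|\frac{\bar q(x)}{\hat\lambda}-f(x)\Big|\le\frac{|\bar q(x)-E\hat q(x)|}{\hat\lambda}+C_0Mh^\beta+O_p\big((A^{-1}\log A)^{1/2}\big),\tag{A.4}$$

uniformly on $[a,b]$. We also use the elementary bound

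$$\sup_{[x,x']}e^2\le\frac{e(x)^2+e(x')^2}2+\int_x^{x'}|ee'|.\tag{A.5}$$

*Proof of Corollary 1.* By (A.3), (A.5), the Cauchy–Schwarz inequality and $\int G=n/A$,

$$E\|e\|^2\le\{1+o(1)\}\frac{n\|K\|_2\|K'\|_2}{\pi^2A^2h^3}.$$

By (2c), $N/n\to1$ in probability. Apply Markov's inequality and (A.4), whose last term is $o_p((Ah^3)^{-1/2})$. ∎

*Proof of the upper bound in Theorem 2.* Let $\bar q$ be the pointwise median of $\hat q_1,\dots,\hat q_k$, and put $k'=\lceil k/2\rceil$. Cover $[a,b]$ by at most $2/h$ subintervals of length at most $h$. On each of them, $E\sup e^2\le C/(Ah^2)$.

If the median deviates from $E\hat q$ by more than $u$ at some point, then at least $k'$ sections do so there. By independence,

$$P(\|\bar q-E\hat q\|>u)\le\frac2h\,2^k\Big(\frac C{Ah^2u^2}\Big)^{k'}.$$

This is at most $\alpha/2$ when $u$ is a large multiple of $A^{-1/2}h^{-1-1/(2k')}$. Take $h=A^{-1/(2\beta+2+1/k')}$ and use (A.4). ∎

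*Proof of Theorem 3.* By Lemma 1(ii) and (2c), every bin count has variance $O(A)$. The largest random error of the histogram is therefore $O_p(A^{-1/5})$, and its bias is $O(A^{-1/10})$. Hence

$$\|\hat G-G-1/\log A\|=O_p(A^{-1/10}).$$

Since $G=2m\lambda g$ and $n=2m\lambda A$, this proves the formula for $\check b$. It also shows that $v([x])/v(x)\to1$ uniformly in probability. Together with (A.3), it shows that, with probability tending to one, $v(x)\ge Ee(x)^2$ and $\check b(x)\ge c(kAh^2)^{-1/2}$ for all $x$.

Condition on section $0$. There are at most $2k/h$ grid points, and $\log(k^2/h)\sim\log(1/h)=o(k)$. By (2.2), outside an event of probability $4/k$, all the errors $|\bar q([x])-E\hat q([x])|$ are at most $\{1+o_p(1)\}\hat\lambda\check b(x)$.

On each grid interval, (A.3) gives

$$E\sup|e(x)-e([x])|^2\le\frac hk\int Ee'^2\le\frac{C}{Ah^2k^2}.$$

A given section exceeds $4\{C/(Ah^2k^2)\}^{1/2}$ there with probability at most $1/16$. At least half of the sections do so with probability at most $2^k16^{-k/2}=2^{-k}$. Since $2^{-k}k/h\to0$, the error of the median term is uniformly $o_p(\check b)$. So are the last two terms of (A.4), because $k=A^{o(1)}$ and $\gamma>1/(2\beta+2)$. ∎

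### A.3. The packings of Section 3 satisfy the assumptions

We record two facts, both conditional on the geometry.

**(F1)** Without the conditioning (3.2), the $U_i$ are pairwise independent. Given $(\xi,\theta)$, one has $E\Xi_i=E\Xi_i\Xi_j=0$ for distinct active sites. By (3.3), the contents of the sites are thus pairwise independent, and site $i$ holds a sphere with sub-density $pH_iq_*$.

Conditioning on (3.2) leaves the law at each single site unchanged, because $\theta$ is uniform. It at most doubles the expectation of a nonnegative variable. A sum of functions of the individual $U_i$, or of the individual contents, therefore keeps its mean, and its variance is at most twice the sum of the variances.

**(F2)** The cell $\Phi^{-1}(\delta(i+[0,1)^3))$ has diameter $O(\delta)$ and volume $pH_i\{1+O(\delta)\}$. Hence $\sum_ipH_iF(c_i)=\int_{Q^\circ}F+o(1)$ whenever $F$ is the indicator of a convex subset of $W\times[-1,1]$, multiplied by a function whose sup-norm and Lipschitz constant are $O(L^2)$.

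It follows that $P[q_*]$ has mark density $q_*/\int q_*$ and intensity $\{1+o(1)\}\int q_*$. A unit cube contains at most one centre. So (2a) holds.

For (2c), the conditional variance of $\sum'F(X_i)$ is at most $CA\int F^2$, by (F1) and (F2). Its conditional mean differs from $2A\int\sqrt xF(x)q_*(x)\,dx$ by at most $(\mathcal V+1)\int|F|q_*$. Here $\mathcal V$ is the volume of the part of $W\times[-1,1]$ that lies in the empty layers between grains.

Consider one of the three families of layers, whose normal makes an angle $\vartheta$ with the $z$-axis. A disc $W\times\{z\}$ meets it in an area at most $4L/\sin\vartheta$. The mean of this area over the shift is $2A/\ell$. Its second moment is therefore at most $8LA\ell^{-1}E(1/\sin\vartheta)\le CA$. Thus $E\mathcal V^2\le CA$, and (2c) holds with an absolute constant.

### A.4. A smoothing lemma

For a sub-probability density $\mu$ on $(0,1]$, let $\mathsf B(\mu)$ be the law of the configuration that has one point with sub-density $\mu$, and is otherwise empty. The map $\mathsf D(\mu)=\mathsf B(\mu)-\mathsf B(0)$ extends linearly to signed $\mu$.

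Write $*$ for the convolution induced by superposition of configurations, and $|\cdot|_1$ for the total variation norm, which is submultiplicative under $*$. This is the operator approach of Le Cam (1960).

**Lemma 2.** *Let $\bar y\in[1/2,1]$. Let $\mu_1,\dots,\mu_{n_0}$ have masses at most $1/4$, and be at least $c_0>0$ on $(0,\bar y]$. Then, for every $\mu\in L_2(0,1)$,*

$$|\mathsf D(\mu)*\mathsf B(\mu_1)*\dots*\mathsf B(\mu_{n_0})|_1\le\frac{C\|\mu\|_2}{(c_0n_0)^{1/2}}+2\int_{\bar y}^1|\mu| .$$

*Proof.* The part of $\mu$ above $\bar y$ gives the last term, so suppose that it vanishes.

Let $u$ be the uniform density on $(0,\bar y]$. Each $\mathsf B(\mu_i)$ is a mixture that gives weight $c_0$ to $\mathsf B(u/2)$. Their convolution is therefore a mixture of laws containing a factor $\mathsf B(u/2)^{*j}$, where $j$ is binomial $(n_0,c_0)$. Since $E(j+1)^{-1/2}\le(c_0n_0)^{-1/2}$, it suffices to show that

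$$|\mathsf D(\mu)*\mathsf B(u/2)^{*j}|_1\le C\|\mu\|_2(j+1)^{-1/2}.$$

Let $b_l$ be the binomial $(j,1/2)$ probabilities. Relative to $l$ independent uniform points $Y_1,\dots,Y_l$, the signed measure has density

$$b_{l-1}\,\frac1l\sum_{i\le l}\bar y\mu(Y_i)-b_l\int\mu,$$

where the first term is absent for $l=0$. The average has mean $\int\mu$ and variance at most $\|\mu\|_2^2/l$. The norm is thus at most

$$\|\mu\|_2\Big(\sum_{l\ge1}b_{l-1}l^{-1/2}+\sum_l|b_{l-1}-b_l|\Big).$$

Both sums are $O((j+1)^{-1/2})$. ∎

### A.5. Proof of Proposition 1

We plant one aligned wave in the packing $P[q_0]$. A second-moment argument, of the kind used in signal detection (Ingster and Suslina (2003)), shows that the planting cannot be detected. We then show that its effect on the data is almost that of a change of $f$.

**Step 1: Parameters.** Call the geometry *good* if the ball of radius $2L$ around the centre of $W$ lies in one copy of $Q^\circ$, and the angle $\vartheta$ between its axis $e_1$ and the $z$-axis satisfies $\sin\vartheta\ge\vartheta_0$. Choose $C_1$ large and $\vartheta_0$ small, so that bad geometry has probability at most $\varepsilon/(4k)$.

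Two more constants, $\varepsilon_1,\varepsilon_2\in(0,1)$, will be chosen at the end. Below, $c$, $C$ and the constants implied by $\asymp$ and $O(\cdot)$ do not depend on $L,\varepsilon_1,\varepsilon_2$. Define $h$, $T$ and $s$ by

$$L=h^{-\beta-1-1/(8k-6)},\qquad T=\lceil h^{-\beta-1/2}/\varepsilon_2\rceil,\qquad s=Lh^{1/2}/T .$$

Then

$$T\ge h^{-3/2},\qquad s\to\infty,\qquad s\le\varepsilon_2h^{-1/(8k-6)}\le h^{-1/2}.\tag{A.6}$$

**Step 2: The alternatives.** Let $\tau=(\eta,\zeta,\kappa,\sigma,\varphi)$ range over the box

$$\mathcal T=[1,2]\times[0,\tfrac1{20}]\times[\kappa_0,2\kappa_0]\times[\sigma_0,2\sigma_0]\times[0,\tfrac1{10}],$$

where $\kappa_0=\vartheta_0/(12C_1)$, and $\sigma_0>0$ is fixed in Step 3. Define

$$R_\tau(v)=\int_{\mathbb R^2}(1-|u|^2)_+^4\cos2\pi\Big(\varphi+\frac{\eta v+\zeta u_2}{1+\kappa u_1}\Big)du,$$

$$S_\tau(v)=\sigma\int\psi(v+v')R_\tau(v')\,dv',\qquad\Gamma_\tau(v)=-\frac1\pi\int_0^\infty u^{-1/2}S_\tau'(v+u)\,du .$$

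For $|v|\ge1$, the $u_1$-derivative of the phase has modulus at least $c|v|$. Four integrations by parts show that $R_\tau$ and each of its $v$-derivatives are $O((1+|v|)^{-4})$, and that $\nabla_\tau R_\tau=O((1+|v|)^{-3})$. The same bounds hold for $S_\tau$.

Hence $\Gamma_\tau$ and each of its derivatives are bounded, and $\Gamma_\tau(v)=O(v^{-7/2})$ as $v\to\infty$. Plancherel's identity gives $\|\Gamma_\tau\|_2\le C(\|S_\tau\|_2+\|S_\tau'\|_2)\le C$. As in (A.2),

$$\int\Gamma_\tau(v+u^2)\,du=S_\tau(v).$$

The choice of $\mathcal T$ makes $R_\tau(0)>0$. The Fourier transform of $\psi$ has only isolated zeros, so $S_\tau\not\equiv0$, and therefore $\Gamma_\tau\not\equiv0$. By continuity and compactness, $\max_{|v|\le C}|\Gamma_\tau(v)|\ge c$ for all $\tau$.

Let $I_0$ be the middle third of $[a,b]$. Divide $I_0\times\mathcal T$ into congruent cells $\Omega$, with first side $\asymp\varepsilon_1h/s$ and other sides $\asymp\varepsilon_1/s$. Their number is

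$$J\asymp h^{-1}(s/\varepsilon_1)^6 .$$

Let $\chi$ be a smooth function equal to one on $(-\infty,b]$ and to zero on $[y_1,\infty)$. For a cell with centre $(y_\Omega,\tau_\Omega)$, put

$$\Delta_\Omega(x)=\frac{\chi(x)}{Th^{1/2}}\,\Gamma_{\tau_\Omega}\Big(\frac{x-y_\Omega}h\Big),\quad x>0,\qquad P_\Omega=P[q_0+\Delta_\Omega],\qquad P_0=P[q_0].$$

Then

$$c\varepsilon_2h^\beta\le\|\Delta_\Omega\|\le\sup|\Delta_\Omega|\le Ch^\beta,\qquad\sup|\Delta_\Omega^{(\beta)}|\le C\varepsilon_2,\qquad\|\Delta_\Omega\|_2\le C/T .$$

In particular, $\int\Delta_\Omega=o(h^\beta)$. By Section A.3, all these packings lie in $\mathcal P_L$ if $\varepsilon_2$ is small and $L$ is large. Their densities satisfy $\|f_\Omega-f_0\|\ge c\varepsilon_2h^\beta$, which is the required separation.

The decay of $\Gamma_\tau$ also gives, uniformly in $y\in(0,1]$,

$$\int\Delta_\Omega(y+z^2)\,dz=\frac1TS_{\tau_\Omega}\Big(\frac{y-y_\Omega}h\Big)+O(h^3/T).\tag{A.7}$$

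**Step 3: Planting.** Fix $\Omega$. If the geometry is bad, change nothing. If it is good, choose the axes in the cutting plane so that, in the grain containing $W$,

$$\nu(w,z)=\nu(0,0)+(w_1\sin\vartheta+z\cos\vartheta)/\ell .$$

Draw independently and uniformly a class $t$, an integer $r\in[1,\bar r]$ with $\bar r=\lfloor T/(2p)\rfloor$, a point $w^\circ$ with $|w^\circ|\le L/2$, and $(y_0,\tau)\in\Omega$. Put $c^\circ=(w^\circ,0)$ and

$$z_0=(x_t-y_0)^{1/2},\quad\eta'=\frac{2z_0\eta}h,\quad\rho=\frac{\kappa\ell\nu(c^\circ)}{\sin\vartheta},\quad\bar U_t=\frac{(t-\frac12)p}T,\quad s_r=\frac{\sin(\pi rp/T)}{\pi rp/T}.$$

Here $z_0\asymp1$, $s_r\asymp1$ and $cL\le\rho\le L/4$. Define $\omega$ by

$$D\Phi(c^\circ)^{\top}\omega=\omega':=(\eta'z_0\kappa/\rho,\ \zeta/\rho,\ \eta'),$$

where $\omega'$ is written in the coordinates $(w,z)$. Overwrite the parameters of class $t$ by

$$O_t=\big(w^\circ,(L^2/4-\rho^2)^{1/2}\big),\qquad V_t=\frac{2z_0A\sigma}{\lambda_1s_r\rho^2(2\rho/L)^8},$$

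$$\xi_t=\delta\omega-r\xi,\qquad\theta_t=\varphi-\eta'z_0-\omega\cdot\Phi(c^\circ)+r\bar U_t-r\theta\pmod1 .$$

Since $V_t\asymp\sigma$, we can fix $\sigma_0$ so that $V_t\le1$. Let $P_\Omega^*$ be the law of the section generated from these parameters with $q_*=q_0$.

**Step 4: The planting cannot be detected.** Fix a good geometry, $t$ and $r$. The map

$$(w^\circ/L,y_0,\tau)\mapsto(O_t/\ell,\ \xi_t+r\xi,\ V_t,\ \theta_t+r\theta)$$

is injective and block triangular, with the following blocks.

- The block $(w^\circ/L,\kappa)\mapsto O_t/\ell$ has Jacobian $\asymp1$.
- The map $(z_0,\eta,\zeta)\mapsto\omega'$ has Jacobian $4z_0^2\eta\kappa/(\rho h)^2$ in absolute value. Hence $(y_0,\eta,\zeta)\mapsto\delta\omega$ has Jacobian $\asymp\delta^3/(Lh)^2$. Reduction modulo one is injective here, since $\delta|\omega|\to0$.
- The blocks in $\sigma$ and $\varphi$ have Jacobians $\asymp1$.

Given $(t,r)$, the planted parameters therefore have a likelihood ratio $Z_{\Omega tr}$ with respect to the original ones. It is a function of the image point above, has mean one given $(\xi,\theta)$, and satisfies

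$$Z_{\Omega tr}\le CJ(Lh)^2/\delta^3,\qquad Z_{\Omega tr}Z_{\Omega'tr}=0\quad\text{a.s. for }\Omega\ne\Omega'.$$

Also, the marginal density of the planted $(O_t,V_t)$, relative to the uniform law, is at most $C(s/\varepsilon_1)^2$.

If $t\ne t'$, independence given $(\xi,\theta)$ yields $EZ_{\Omega tr}Z_{\Omega't'r'}=1$.

If $t=t'$ and $r\ne r'$, drop the conditioning (3.2) at the cost of a factor two. The pairs $(\xi_t+r\xi,\theta_t+r\theta)$ and $(\xi_t+r'\xi,\theta_t+r'\theta)$ then become independent and uniform. Integrating them out leaves a product of two marginal densities of $(O_t,V_t)$. So $EZ_{\Omega tr}Z_{\Omega'tr'}\le C(s/\varepsilon_1)^2$.

Let $Z_\Omega=(T\bar r)^{-1}\sum_{t,r}Z_{\Omega tr}$ for good geometry, and $Z_\Omega=1$ otherwise. Since $\bar r\asymp T/\delta^3$, (A.6) gives

$$EZ_\Omega Z_{\Omega'}\le1+\frac{Cs^2}{\varepsilon_1^2T}+CJhs^2\,1\{\Omega=\Omega'\}\le1+o(1)+Cs^8\varepsilon_1^{-6}\,1\{\Omega=\Omega'\}.$$

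For $k$ sections and a uniformly chosen common cell, the likelihood ratio has second moment

$$\frac1{J^2}\sum_{\Omega,\Omega'}(EZ_\Omega Z_{\Omega'})^k\le1+o(1)+Chs^{8k-6}\varepsilon_1^{6-6k}.$$

Passing from the parameters to the data cannot increase total variation. By (A.6),

$$d_{TV}\Big(P_0^{\otimes k},\frac1J\sum_\Omega(P_\Omega^*)^{\otimes k}\Big)\le C\varepsilon_2^{4k-3}\varepsilon_1^{3-3k}+o(1).\tag{A.8}$$

**Step 5: The planted wave imitates $\Delta_\Omega$.** Couple $P_\Omega^*$ and $P_\Omega$ by using the same geometry and parameters, except for the overwriting. Suppose that the geometry is good.

Given all parameters, the two sections have laws $*_i\,\mathsf B(\mu_i^*)$ and $*_i\,\mathsf B(\mu_i)$. Here $i$ runs over the active sites in $W\times[-1,1]$, and $\mu_i^*,\mu_i$ are the two versions of $y\mapsto\pi_i(y+z_i^2)$ on $(0,1]$. Their difference

$$d_i(y)=\mu_i^*(y)-\mu_i(y)=H_i\big[\lambda_11\{t(i)=t\}(\Xi_i^*-\Xi_i)\psi_t(y+z_i^2)-\Delta_\Omega(y+z_i^2)\big]$$

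vanishes above $y_1$. We claim that

$$E\sum_i\|d_i\|_2\le CL^2h^\beta,\qquad E\Big\|\sum_id_i\Big\|_2\le\{C\varepsilon_1+o(1)\}L.\tag{A.9}$$

On average there are $O(L^2)$ active sites, of which $O(L^2/T)$ have class $t$. Since $\|\psi_t\|_2\le Ch^{-1/2}$ and $\|\Delta_\Omega\|_2\le C/T$, the first bound follows.

For the second, condition on the geometry and on $(t,r,w^\circ,y_0,\tau)$. We treat the three parts of $\sum_id_i$ separately.

The part containing $\Xi_i$ is a sum of orthogonal terms. Its expected squared norm is at most $CL^2/(Th)=o(L^2)$.

By (F1), (F2) and (A.7),

$$\sum_iH_i\Delta_\Omega(y+z_i^2)=\frac ATS_{\tau_\Omega}\Big(\frac{y-y_\Omega}h\Big),\tag{A.10}$$

up to a term of expected $L_2$-norm $o(L)$.

For the part containing $\Xi_i^*$, the planted phase at site $i$ is $\Theta(c_i)-r(U_i-\bar U_t)$ modulo one. By (3.1),

$$\Theta(c)=\varphi-\eta'z_0+\frac{\nu(c^\circ)}{\nu(c)}\,\omega'\cdot(c-c^\circ).$$

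Each summand is thus a function of $U_i$ alone. By (F1), the sum differs from its mean by a term of expected squared norm at most $CL^2/(Th)$. Averaging over $U_i$ and using (F2), the mean is

$$\frac{\lambda_1V_ts_r}T\iint\psi_t(y+z^2)\,\chi_t(w,z)\cos2\pi\Theta(w,z)\,dw\,dz+o(1).$$

Write $w=w^\circ+\rho u$. On $W\times[-1,1]$ we have $\nu(w,z)/\nu(c^\circ)=1+\kappa u_1+O(1/L)$. Consequently,

$$\chi_t(w,z)=(2\rho/L)^8(1-|u|^2)_+^4+O(1/L),$$

$$\Theta(w,z)=\varphi+\frac{\eta'(z-z_0)+\zeta u_2}{1+\kappa u_1}+O\Big(\frac1{Lh}\Big).$$

By the choice of $V_t$, the mean equals

$$\frac{A\sigma}T\,2z_0\int\psi_t(y+z^2)\Big\{R_\tau\Big(\frac{2z_0(z-z_0)}h\Big)+O\Big(\frac1{Lh}\Big)\Big\}dz+o(1).\tag{A.11}$$

The function $y\mapsto\int\psi_t(y+z^2)\,dz$ is at most $C(h+|y-x_t|)^{-1/2}$, so its $L_2(0,1)$-norm is $O(\{\log(1/h)\}^{1/2})$. By (A.6), the remainder in (A.11) contributes $o(L)$. So does the range $|z-z_0|>z_0/2$, where $R_\tau=O(h^4)$.

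On the remaining range, substitute $v'=(z^2-z_0^2)/h$, and put $v=(y-y_0)/h$. The main term becomes

$$\frac{A\sigma}T\int\psi(v+v')\,\frac{z_0}z\,R_\tau\Big(\frac{2z_0v'}{z+z_0}\Big)1\{|z-z_0|\le z_0/2\}\,dv'.$$

Since $z-z_0=O(h|v'|)$, the factor multiplying $\psi$ differs from $R_\tau(v')$ by at most $Ch(1+|v'|)^{-2}$, for all $v'$. Replacing it by $R_\tau(v')$ costs at most $CAh^{3/2}/T\le CLsh=o(L)$ in $L_2(dy)$.

The planted part is therefore $(A/T)S_\tau((y-y_0)/h)$, up to a term of expected norm $o(L)$. Because $(y_0,\tau)\in\Omega$, this function differs from (A.10) by at most $C(A/T)h^{1/2}\varepsilon_1/s\le C\varepsilon_1L$ in $L_2$. This proves (A.9).

**Step 6: Comparison of the sections.** For $u\in[0,1]$, put $\mu_i^u=\mu_i+ud_i$ and $\Pi^u=*_i\,\mathsf B(\mu_i^u)$. Let $\Pi_{-i}^u$ be the same convolution without the factor $i$. Since $\Pi^u=\Pi^u_{-i}+\mathsf D(\mu_i^u)*\Pi^u_{-i}$,

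$$\frac{d\Pi^u}{du}=\sum_i\mathsf D(d_i)*\Pi_{-i}^u=\mathsf D\Big(\sum_id_i\Big)*\Pi^u-\sum_i\mathsf D(d_i)*\mathsf D(\mu_i^u)*\Pi^u_{-i}.\tag{A.12}$$

By (F1), (F2) and Chebyshev's inequality, the following hold with probability tending to one.

- At least $cL^2$ active sites have $z_i^2\le(1-y_1)/2$. For these, $\mu_i^u\ge c$ on $(0,y_1]$.
- At least $cL^2h^{1/3}$ active sites have $z_i^2\le h^{2/3}/2$. For these, $\mu_i^u\ge ch^{4/3}$ on $(0,1-h^{2/3}]$.

On this event, Lemma 2 bounds the first term on the right of (A.12) by $C\|\sum_id_i\|_2/L$.

For the second term, split $\Pi_{-i}^u$ into two factors, each containing a fixed fraction of the sites of both kinds. Convolved with the first factor, $\mathsf D(d_i)$ has norm at most $C\|d_i\|_2/L$.

By (3.3), $\mu_i^u$ is the sum of two functions. One vanishes above $y_1$ and has $L_2$-norm $O(h^{-1/2})$. The other is bounded by $C(1-y)^2$. Apply Lemma 2 to them with $\bar y=y_1$ and $\bar y=1-h^{2/3}$, respectively. Convolved with the second factor, $\mathsf D(\mu_i^u)$ thus has norm at most $C(h^{-5/6}/L+h^2)$.

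Integrate (A.12) over $u$ and take expectations. By (A.9),

$$d_{TV}(P_\Omega^*,P_\Omega)\le\frac\varepsilon{4k}+C\varepsilon_1+C(h^{\beta-5/6}+Lh^{\beta+2})+o(1),$$

uniformly in $\Omega$. The bracket tends to zero, since $\beta\ge1$ and $Lh^{\beta+2}\le h^{1/2}$. With (A.8),

$$d_{TV}\Big(P_0^{\otimes k},\frac1J\sum_\Omega P_\Omega^{\otimes k}\Big)\le\frac\varepsilon4+Ck\varepsilon_1+C\varepsilon_2^{4k-3}\varepsilon_1^{3-3k}+o(1).$$

Choose first $\varepsilon_1$ and then $\varepsilon_2$ small enough. ∎

### A.6. Proofs of the lower bounds

*Proof of the lower bounds in Theorem 2.* Take the packings of Proposition 1, and a band with coverage at least $1-\alpha$ on $\mathcal P_L$. Under the mixture, the band contains some $f_j$, $j\ge1$, with probability at least $1-\alpha$. Under $P_0$, it therefore does so with probability at least $1-\alpha-\varepsilon$.

Under $P_0$ it also contains $f_0$ with probability at least $1-\alpha$. With probability at least $1-2\alpha-\varepsilon$, both events occur, and the maximal width is then at least $\min_{j\ge1}\|f_j-f_0\|$. Taking $\varepsilon<1-2\alpha$ and a band of fixed width gives the left side of (2.1). ∎

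*Proof of Corollary 2.* Apply Proposition 1 with $k=1$, and write $r=cA^{-\beta/(2\beta+3)}$. For each $j\ge1$, choose a point of $[a,b]$ at which $|f_j-f_0|\ge r$. By (A.3) and (A.4), the error of $\hat f$ at this point under $P_j$ is $O_p(A^{\gamma-1/2})=o_p(r)$, uniformly in $j$.

Hence $\max_{j\ge1}P_j(\|\hat f-f_0\|\le r/2)\to0$, and so $P_0(\|\hat f-f_0\|\le r/2)\le\varepsilon+o(1)$. The half-width in the corollary is $o(r)$, and $\varepsilon$ is arbitrary. ∎
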